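# Having a Plan C: How Many Plans Match the Best k under Budgeted Uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract** In $k$-adaptable robust optimization one prepares $k$ solutions, called plans, and implements the cheapest once the costs are known. Under continuous budgeted uncertainty, finding the best $k$ plans is NP-hard already for two directed paths. We ask how many plans a polynomial-time algorithm needs in order to be at least as good as the best $k$, with no loss in the objective. For every fixed $k$ we show that $k^{(k+3)/2}$ plans suffice, independently of the size of the instance. This holds for matroids, for totally unimodular 0-1 problems such as assignment, and for directed shortest paths with nonnegative costs. In particular, three plans match the best two. We then show that this growth rate is optimal. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, more than $(k/C)^{k/2}$ plans are needed for transversal matroids and for the assignment problem, where $C$ is a constant and $k$ is large. For matroids and assignment the required number of plans is therefore $k^{(1/2+o(1))k}$ under this assumption. We also prove that finding the best $k$ spanning trees is NP-hard for every $k\ge3$.

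**Keywords** Robust Optimization; k-Adaptability; Budgeted Uncertainty; Matroids; Computational Complexity

## 1 Introduction and Motivation

Bertsimas and Sim [4] proved that a combinatorial problem stays tractable when its costs are subject to budgeted uncertainty. Their model commits to a single solution. The concept of $k$-adaptability [3], in the form without first-stage decisions due to Buchheim and Kurtz [5], allows a list of $k$ solutions. A basic question is how much of the tractability survives.

For long lists it survives completely. In dimension $n$, one can compute $n+1$ plans that are as good as any list whenever the nominal problem is tractable [5]. Kurtz [14] derives approximation guarantees for shorter lists, aimed at the cases where $k$ is close to $n$ or a fraction of $n$. However, the purpose of the concept is to keep the list short on large instances.

The complexity for fixed $k$ was studied by Chassein [6], see also [7]. He decomposes the problem into polynomially many coordination problems, whose number was later reduced by Tan and Gao [17]. For $k=2$ he solves these problems on matroids and shows that the shortest path case is NP-hard. He leaves larger $k$ for future research.

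We keep the best $k$ plans as the benchmark and let the algorithm return a longer list. By [5], $n+1$ plans are enough. Our main result is that the dependence on $n$ can be removed, and we determine the dependence on $k$ that replaces it.

- For fixed $k$, a list of at most $k^{(k+3)/2}$ plans that is as good as the best $k$ can be found in polynomial time. This holds for matroids, totally unimodular 0-1 problems, and directed shortest paths with nonnegative costs (Theorem 4.1).
- For large $k$, no polynomial-time algorithm achieves this with $(k/C)^{k/2}$ plans for transversal matroids or for assignment, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under $\mathsf P\ne\mathsf{NP}$ alone, $k^{\Omega(k)}$ plans are needed (Theorem 4.6).

To our knowledge, no bound independent of $n$ was known for assignment, or for matroids with $k\ge3$. The two bounds differ by a factor $2^{O(k)}$. The lower bound is purely computational, since $k$ suitable plans exist by definition.

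The closest precursor of the algorithm is in the work of Baier, Köhler and Skutella [2] on $k$-splittable flows, where a flow on three paths is used to approximate the best flow on two. As subroutines we use the algorithms of Kaibel, Onn and Sarrabezolles [13] and of Levin and Onn [15]. The lower bound combines Label Cover with a variant of the ill-conditioned matrices of Håstad [12] and Alon and Vũ [1].

### 1.1 Structure of this Paper

Section 2 recalls the decomposition into coordination problems. Section 3 shows that each of them is dominated by at most $k$ independent problems in which all plans have the same weight. Section 4 derives the upper bound, treats spanning trees, and proves the lower bound. Section 5 gives a lower bound for approximate solutions, and Section 6 lists open questions. Two lemmas are proved in the appendix.

### 1.2 The Concept of Matching the Best k Plans

An instance consists of a nonempty feasible set $\mathcal X\subseteq\{0,1\}^n$, costs $c\in\mathbb Q^n$, deviations $d\in\mathbb Q^n_{\ge0}$ and a rational budget $\Gamma\ge0$. The uncertainty set is

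$$\mathcal U=\Big\{(c_i+d_i\delta_i)_{i\in[n]} : \delta\in[0,1]^n,\ \sum_{i=1}^n\delta_i\le\Gamma\Big\}.$$

Negative costs are allowed, so maximization problems are included. For a nonempty list $L\subseteq\mathcal X$ we define

$$\operatorname{val}(L)=\max_{\tilde c\in\mathcal U}\min_{x\in L}\tilde c^Tx,\qquad \mathrm{OPT}_k=\min_{|L|\le k}\operatorname{val}(L).\tag{k-adapt}$$

The value of a given list can be computed by linear programming.

A **$(k,s)$-algorithm** is a polynomial-time algorithm that returns, on every instance, a list $L$ with $|L|\le s$ and $\operatorname{val}(L)\le\mathrm{OPT}_k$. The numbers $k$ and $s$ are constants, and the degree of the polynomial may depend on them. A $(k,k)$-algorithm solves problem (k-adapt).

We write $v(S)=\sum_{j\in S}v_j$ for a vector $v$. Further, $\mathbf 1_S$ is the incidence vector of $S$, $e_j$ is a unit vector, and $\Delta=\{\alpha\in\mathbb R^k_{\ge0}:\alpha([k])=1\}$.

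## 2 General Reformulation

The material in this section is known [5, 6, 17]. By the minimax theorem,

$$\operatorname{val}(L)=\min_{z\in\operatorname{conv}(L)}F(z),\qquad\text{where } F(z)=\max_{\tilde c\in\mathcal U}\tilde c^Tz.\tag{1}$$

Linear programming duality gives

$$F(z)=\min_{\theta\ge0}\ \Gamma\theta+\sum_{i=1}^n\varphi_i^\theta(z_i),\qquad \varphi_i^\theta(t)=c_it+\max(0,d_it-\theta).\tag{2}$$

Each $\varphi_i^\theta$ is convex and vanishes at $0$. Fixing $\theta$ and the weights $\alpha\in\Delta$ of the convex combination leaves the coordination problem

$$\min_{x^1,\dots,x^k\in\mathcal X}\ \sum_{i=1}^n\varphi_i^\theta\Big(\sum_{j=1}^k\alpha_jx_i^j\Big).\tag{$P(\alpha,\theta)$}$$

We denote its optimal value by $p(\alpha,\theta)$.

**Lemma 2.1** ([6, 17]). *For fixed $k$, one can compute in polynomial time a set $\mathcal W$ of $O(n^k)$ rational pairs such that*

$$\mathrm{OPT}_k=\min_{(\alpha,\theta)\in\mathcal W}\ \Gamma\theta+p(\alpha,\theta).$$

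*Proof.* By (1) and (2), the formula holds with the polytope $\Delta\times[0,\max_id_i]$ in place of $\mathcal W$. Subdivide this polytope by the hyperplanes $\theta=d_i\alpha(S)$ for $i\in[n]$ and $S\subseteq[k]$. For fixed plans the objective is affine on each cell, so it is minimized at a vertex of the subdivision. There are $O(n^k)$ vertices. □

## 3 The Symmetric Coordination Problem

If all plans have the same weight, the cost of an element depends only on how many plans use it. This leads to the *symmetric coordination problem*

$$\min_{y^1,\dots,y^m\in\mathcal X}\ \sum_{i=1}^n\psi_i\big(y_i^1+\dots+y_i^m\big),\tag{$P_{Sym}$}$$

where each $\psi_i:\{0,\dots,m\}\to\mathbb Q$ satisfies $\psi_i(0)=0$ and has nondecreasing increments. It is also known as shifted combinatorial optimization [15].

We reduce $P(\alpha,\theta)$ to problems of this type in two steps. First, we write $\alpha$ as a positive combination of small integer vectors that all order the subsets of $[k]$ consistently. Decompositions of this kind are familiar from Frank and Tardos [11]. A *chain* is a set of vectors that is totally ordered componentwise.

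**Lemma 3.1.** *Every rational $\alpha\in\Delta$ can be written as $\alpha=\sum_{g=1}^q\lambda_gv^g$ with $q\le k$, rational $\lambda_g>0$ and nonzero $v^g\in\mathbb Z^k_{\ge0}$, such that*

1. *all entries of the $v^g$ are at most $k^{(k-1)/2}$, and*
2. *the vectors $(v^1(S),\dots,v^q(S))$ for $S\subseteq[k]$ form a chain.*

*For fixed $k$ such a decomposition can be found in polynomial time.*

*Proof.* Consider the cone

$$\{v\in\mathbb R^k: v(S)\le v(S')\text{ for all }S,S'\subseteq[k]\text{ with }\alpha(S)\le\alpha(S')\}.$$

It contains $\alpha$. The constraints with $S=\emptyset$ show that it lies in $\mathbb R^k_{\ge0}$, so it is pointed. By Carathéodory's theorem, $\alpha$ is a positive combination of at most $k$ linearly independent extreme rays.

Each ray solves $k-1$ independent equations with coefficients in $\{0,\pm1\}$. By Cramer's rule it is generated by an integer vector whose entries are, up to sign, minors of order $k-1$ of this system. Hadamard's inequality gives the first property.

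For the second, sort the subsets by $\alpha(S)$. Every vector of the cone is nondecreasing along this order. For fixed $k$ there are only constantly many candidates for $v^1,\dots,v^q$, and we can try them all. □

The vector $v^g$ will correspond to a group of $m_g=v^g([k])$ plans of weight $\lambda_g$ each. The groups still interact through the objective. The second step removes this interaction, at no cost along a given chain. It is an instance of the greedy construction for supermodular functions.

**Lemma 3.2.** *Let $\lambda_g>0$ and $m_g\in\mathbb N$ satisfy $\sum_{g=1}^q\lambda_gm_g=1$. Let $K$ be a chain in $Q=\prod_g\{0,\dots,m_g\}$, and let $\varphi:[0,1]\to\mathbb R$ be convex with $\varphi(0)=0$. Then there are functions $\psi^g:\{0,\dots,m_g\}\to\mathbb R$ with $\psi^g(0)=0$ and nondecreasing increments such that*

$$\varphi\Big(\sum_g\lambda_gY_g\Big)\le\sum_g\psi^g(Y_g)\qquad\text{for all }Y\in Q,$$

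*with equality for all $Y\in K$.*

*Proof.* Extend $K$ to a chain from $0$ to $(m_1,\dots,m_q)$ in which each step raises one coordinate by one. In the step that raises coordinate $g$ from $l-1$ to $l$, the weighted sum of the coordinates moves across an interval $I_{g,l}$ of length $\lambda_g$. These intervals tile $[0,1]$, and $I_{g,l}$ lies to the left of $I_{g,l+1}$. Write $\varphi(I)=\varphi(\max I)-\varphi(\min I)$ and define

$$\psi^g(y)=\sum_{l=1}^y\varphi(I_{g,l}).$$

By convexity, translating an interval $I$ to the left does not increase $\varphi(I)$. Hence $\psi^g$ has nondecreasing increments.

Now let $Y\in Q$. The intervals $I_{g,l}$ with $l\le Y_g$ have disjoint interiors and total length $t=\sum_g\lambda_gY_g$. Push them to the left until they tile $[0,t]$. The sum of the values $\varphi(I)$ starts at $\sum_g\psi^g(Y_g)$, does not increase, and ends at $\varphi(t)$. If $Y\in K$, the intervals tile $[0,t]$ from the start. □

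**Algorithm 1** Matching the best $k$ plans.

1. For each $(\alpha,\theta)\in\mathcal W$:
   - Decompose $\alpha=\sum_g\lambda_gv^g$ by Lemma 3.1. Let $m_g=v^g([k])$ and let $K$ be the resulting chain.
   - For each $i\in[n]$, apply Lemma 3.2 to $\varphi_i^\theta$ and $K$ to obtain $\psi_i^1,\dots,\psi_i^q$.
   - For each $g$, solve $(P_{Sym})$ with $m_g$ plans and the functions $\psi_i^g$.
   - Let $L(\alpha,\theta)$ consist of the plans of all $q$ solutions.
2. Return a list $L(\alpha,\theta)$ of smallest value.

**Theorem 3.3.** *Let $k$ be fixed. For every class of feasible sets on which $(P_{Sym})$ is solvable in polynomial time, Algorithm 1 is a $(k,k^{(k+3)/2})$-algorithm.*

*Proof.* The running time is polynomial, and each list has at most $\sum_gm_g\le k\cdot k\cdot k^{(k-1)/2}$ plans.

Let $(\alpha,\theta)$ attain the minimum in Lemma 2.1. Let $x^1,\dots,x^k$ be optimal for $P(\alpha,\theta)$ and put $S_i=\{j:x_i^j=1\}$. Denote by $Y^g$ the sum of the $m_g$ plans computed for group $g$.

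Taking $v_j^g$ copies of $x^j$ for each $j$ gives a feasible solution of the $g$th symmetric problem, which uses element $i$ exactly $v^g(S_i)$ times. Therefore

$$\sum_i\psi_i^g(Y_i^g)\le\sum_i\psi_i^g(v^g(S_i)).$$

Since $\sum_g\lambda_gm_g=1$, the point $z=\sum_g\lambda_gY^g$ lies in the convex hull of $L(\alpha,\theta)$. Both parts of Lemma 3.2 now yield

$$\sum_i\varphi_i^\theta(z_i)\le\sum_g\sum_i\psi_i^g(Y_i^g)\le\sum_i\sum_g\psi_i^g(v^g(S_i))=\sum_i\varphi_i^\theta(\alpha(S_i))=p(\alpha,\theta).$$

By (1) and (2), $\operatorname{val}(L(\alpha,\theta))\le\Gamma\theta+p(\alpha,\theta)=\mathrm{OPT}_k$. □

**Remark 3.4.** For small $k$ the decomposition is explicit. Sort $\alpha$ in nonincreasing order and omit terms with coefficient zero. For $k=2$,

$$\alpha=(\alpha_1-\alpha_2)(1,0)+\alpha_2(1,1),$$

which gives three plans. For $k=3$, one of

$$\begin{aligned}\alpha&=(\alpha_1-\alpha_2-\alpha_3)(1,0,0)+(\alpha_2-\alpha_3)(1,1,0)+\alpha_3(2,1,1),\\ \alpha&=(\alpha_2+\alpha_3-\alpha_1)(1,1,1)+(\alpha_2-\alpha_3)(1,1,0)+(\alpha_1-\alpha_2)(2,1,1)\end{aligned}$$

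has nonnegative coefficients. Both have the chain property, so nine plans suffice.

## 4 Complexity Results for Matching the Best k Plans

### 4.1 Matroids, Assignments and Shortest Paths

**Theorem 4.1.** *For every fixed $k$ there is a $(k,k^{(k+3)/2})$-algorithm in each of the following cases.*

*(a) $\mathcal X$ is the set of bases, or of independent sets, of a matroid given by an independence oracle.*

*(b) $\mathcal X=\{x\in\{0,1\}^n:Ax=b\}$ with $A$ totally unimodular and $b$ integral. This includes the assignment problem, that is, perfect matchings in a bipartite graph.*

*(c) $\mathcal X$ is the set of paths between two vertices of a directed graph, and $c\ge0$.*

*In each case there are also a $(2,3)$-algorithm and a $(3,9)$-algorithm.*

*Proof.* Problem $(P_{Sym})$ is solvable in polynomial time in case (a) by [15, Theorem 3.4] and in case (b) by [13, Lemma 2.2]. Theorem 3.3 and Remark 3.4 apply.

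For (c), apply (b) to the 0-1 flows of value one, which include all paths. Then replace each returned flow by a path in its support. This does not increase its cost in any scenario. □

Problem (2-adapt) is NP-hard for directed shortest paths [6, Theorem 4.16]. So in case (c), three is the least number of plans with which the best two can be matched efficiently, unless $\mathsf P=\mathsf{NP}$.

### 4.2 The Spanning Tree Problem

All our negative results use the following special case. Let capacities $u\in\mathbb Q^n_{>0}$ and a rational $T>0$ be given. An *$s$-packing* consists of at most $s$ plans $x^j$ with weights $\beta_j\ge0$ such that

$$\sum_j\beta_j=T\qquad\text{and}\qquad\sum_j\beta_jx^j\le u.$$

Set $c=0$, $\Gamma=1$ and $d_i=T/u_i$. Then $F(z)=\max_iTz_i/u_i$. By (1), a list has value at most $1$ exactly if it can be weighted to form a packing. Hence a $(k,s)$-algorithm distinguishes instances with a $k$-packing from instances with no $s$-packing.

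We first show that the polynomial solvability of (2-adapt) for spanning trees [6] does not extend to any larger $k$.

**Theorem 4.2.** *For every fixed $k\ge3$, problem (k-adapt) is NP-hard for spanning trees in multigraphs, even if $c=0$ and $\Gamma=1$.*

*Proof.* Satisfiability is NP-hard when each variable occurs at most three times [18]. After removing pure literals, each literal occurs at most twice. We construct a graph with a root $r$.

- For each variable $p$, add a cycle $r,p,o_p,\bar p$ of capacity $4$ and two edges $o_pr$ of capacity $2$.
- Join each clause vertex to $r$ by one edge of capacity $4$ and one of capacity $2$. Join it to each of its literals by an edge of capacity $2$.
- Add edges of capacity $2$ from literals to $r$ until every literal meets exactly two edges of capacity $2$.
- Join each vertex other than $r$ to $r$ by $k-3$ edges of capacity $1$.

Finally, attach a new vertex to $r$ by $k$ parallel edges with capacities $4,2,2,1,\dots,1$, and let $T=k+5$.

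Every spanning tree uses exactly one of these last edges, and their total capacity is $T$. So every $k$-packing has weights $4,2,2,1,\dots,1$. The edges of capacity $1$ accommodate the trees of weight $1$ and are useless for the others. It remains to decide whether trees $R_0,R_1,R_2$ of weights $4,2,2$ fit.

Suppose they do. The tree $R_0$ saturates the edge of capacity $4$ at every clause and three edges of every variable cycle. The fourth edge meets exactly one of $p$ and $\bar p$, which we declare true. A false literal has only two edges of capacity $2$ left for $R_1$ and $R_2$, so it is a leaf in both. For each clause, one of these two trees contains no edge from the clause to $r$. Its path to $r$ passes through a literal of the clause, and this literal must be true.

Conversely, take a satisfying assignment. Let $R_0$ consist of all edges of capacity $4$ except those from $r$ to the true literals. Put these excepted edges into both $R_1$ and $R_2$. Give each of $R_1,R_2$ one of the two edges of capacity $2$ at every $o_p$, at every false literal, and at the new vertex. Join each clause to $r$ in $R_1$ and to a true literal in $R_2$. These are spanning trees that respect the capacities. □

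### 4.3 The Transversal Matroid and the Assignment Problem

We now show that the length of the list in Theorem 4.1 is essentially optimal. The idea is that $k$ weights suffice to trade one object of size $D\approx k^{k/2}$ for $D$ objects of size one. The first lemma makes this precise.

**Lemma 4.3.** *For every $k\ge4$ there are a positive integer $D\ge k^{k/2}2^{-O(k)}$, a vector $w\in\mathbb Q^k_{>0}$ with $w_1=1$ and $w_2=D$, and nonempty sets $P_1,Q_1,\dots,P_h,Q_h\subseteq[k]$ such that $w(P_l)=w(Q_l)$ for all $l$ and*

$$De_1+\sum_{l=1}^h\mathbf 1_{P_l}=e_2+\sum_{l=1}^h\mathbf 1_{Q_l}.\tag{3}$$

We prove it in the appendix. The sets may repeat, and all these objects depend only on $k$.

We reduce from the following promise problem, called $\mathrm{Gap}(D,s)$. The input is a bipartite graph $H$ with sides $A$ and $B$, each partitioned into nonempty *groups*, and an integer $M$. We require $1\le M\le\nu D$, where $\nu$ is the number of groups in $A$.

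- **Yes:** One can choose one vertex from every group, and $M$ edges between chosen vertices, such that no vertex lies on more than $D$ of these edges.
- **No:** Every set with at most $s$ vertices from each group spans fewer than $M$ edges.

**Lemma 4.4.** *There is a constant $\kappa>0$ such that for every sufficiently large fixed $D$:*

*(a) $\mathrm{Gap}(D,\lfloor D^\kappa\rfloor)$ is NP-hard, even if in the no-case every such set spans at most $M/2$ edges.*

*(b) $\mathrm{Gap}(D,\lfloor\kappa D\rfloor)$ is NP-hard under randomized reductions with error probability at most $1/3$.*

This proof is also in the appendix. The linear dependence on $D$ in (b) is what gives the sharp exponent.

**The construction.** Fix the objects of Lemma 4.3 and put $T=w([k])$. We build a bipartite graph of *jobs* and *machines*, where each machine has a capacity. A plan is a set of machines that can be matched bijectively to the set of all jobs. If a plan exists, the plans are the bases of a transversal matroid. In the intended packing, plan $j$ has weight $w_j$.

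The building block is a *node with demand* $\tau$, for an integer $\tau\ge D$. Using (3), define

$$\sigma=\tau e_1+\sum_l\mathbf 1_{P_l}=(\tau-D)e_1+e_2+\sum_l\mathbf 1_{Q_l},\qquad\rho=\max_j\sigma_j.$$

The node consists of $\rho$ jobs with identical neighborhoods. It has the following *private* machines, which are adjacent to no other jobs:

- one of capacity $w(P_l)$ for each $l\in[h]$, and
- $\rho-\sigma_j$ of capacity $w_j$ for each $j\in[k]$.

Their total capacity is

$$\sum_lw(P_l)+\rho T-w^T\sigma=\rho T-\tau.\tag{4}$$

In the intended packing a node is supplied from outside in one of two modes.

- **Mode I:** It receives $\tau$ machines in plan 1.
- **Mode II:** It receives $\tau-D$ machines in plan 1 and one machine in plan 2.

In both modes the private machines can complete the node. The $l$th machine of the first kind is used in the plans $P_l$ in Mode I and in the plans $Q_l$ in Mode II. The $\rho-\sigma_j$ machines of the second kind are used in plan $j$. Every plan then has exactly $\rho$ machines at the node, and no private capacity is exceeded.

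Call a non-private machine *large* if it is introduced with capacity $D$ and *small* if it is introduced with capacity $1$. Given an instance of $\mathrm{Gap}(D,s)$, we create:

1. for each group of $A$, one *group job* with a private machine of capacity $T-D$;
2. for each $a\in A$, a node with demand $D$, and a large machine adjacent to this node and to the job of the group of $a$;
3. for each $b\in B$, a node with demand $D+\deg(b)$, and $D$ small machines adjacent only to this node;
4. for each group of $B$, one large machine adjacent to all nodes of the group;
5. for each edge $ab$ of $H$, a small machine adjacent to the nodes $a$ and $b$;
6. a *reserve* of $\nu D-M$ small machines, adjacent to all nodes of $A$.

For fixed $k$ the construction has polynomial size. Let $u$ be the vector of capacities and $u_{\rm tot}$ their sum.

**Lemma 4.5.** *(a) A yes-instance yields a $k$-packing.*

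*(b) Let $\varepsilon\ge0$. If there is an $s$-packing for the capacities $(1+\varepsilon)u$, then some set with at most $s$ vertices from each group spans at least $M-\varepsilon u_{\rm tot}$ edges of $H$.*

*Proof.* (a) Small machines are used only in plan 1 and large machines only in plan 2. Each group job takes the large machine of the chosen vertex in plan 2, and its private machine in all other plans. The nodes are supplied as follows.

- A chosen $a\in A$ is in Mode I. It takes the machines of its chosen edges and fills up to $D$ from the reserve. In total this uses exactly $\nu D-M$ reserve machines.
- Every other $a\in A$ is in Mode II and takes its own large machine.
- A chosen $b\in B$ is in Mode II and takes the large machine of its group. At most $D$ of its $D+\deg(b)$ adjacent small machines have been taken, so the required $\deg(b)$ are available.
- Every other $b\in B$ is in Mode I. It lies on no chosen edge and takes all its adjacent small machines.

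No machine is used twice in a plan, and all capacities are respected.

(b) Fix a matching for each plan of the packing. Let $A'$ be the set of $a\in A$ whose large machine serves the group job in some plan. Let $B'$ be the set of $b\in B$ whose node is served by the large machine of its group in some plan. Each plan contributes at most one vertex per group, however small its weight. So $A'\cup B'$ has at most $s$ vertices in each group. Let $m'$ be the number of edges that it spans.

Let $Z$ consist of the group jobs and the jobs of the nodes in $A'$ and in $B\setminus B'$. Write $\rho_a,\rho_b$ for the numbers of jobs in the nodes. By the definition of $A'$ and $B'$, every machine that ever serves a job of $Z$ appears in the following table. The capacities follow from (4).

| Machines | Total capacity |
|---|---|
| private machines of the group jobs | $\nu(T-D)$ |
| reserve | $\nu D-M$ |
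| private machines and large machine of $a$, for each $a\in A'$ | $\rho_aT$ |
| private and adjacent small machines of $b$, for each $b\in B\setminus B'$ | $\rho_bT$ |
| machines of the edges between $A'$ and $B'$ | $m'$ |

These capacities add up to $|Z|T-M+m'$. Every plan serves all jobs of $Z$, so the total load on these machines is at least $|Z|T$. Hence $|Z|T\le|Z|T-M+m'+\varepsilon u_{\rm tot}$, which is the claim. □

**Theorem 4.6.** *There are constants $C,\eta>0$ such that the following holds for every sufficiently large $k$, both for bases of transversal matroids and for the assignment problem, even if $c=0$ and $\Gamma=1$.*

*(a) There is no $(k,k^{\eta k})$-algorithm unless $\mathsf P=\mathsf{NP}$.*

*(b) There is no $(k,(k/C)^{k/2})$-algorithm unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Suppose there is a $(k,s)$-algorithm for transversal matroids. Apply the construction to an instance of $\mathrm{Gap}(D,s)$. If no matching covers all jobs, we answer no, which is correct by Lemma 4.5(a).

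Otherwise the plans are the bases of a transversal matroid. By Lemma 4.5 with $\varepsilon=0$, a yes-instance has a $k$-packing and a no-instance has no $s$-packing. The algorithm distinguishes the two cases. Since $D\ge k^{k/2}2^{-O(k)}$, both statements follow from Lemma 4.4.

For the assignment problem, suppose there are $n$ machines and $J\le n$ jobs. Attach to each machine $i$ a path $i,i',i''$ with two new vertices. Add $n-J$ further vertices, each adjacent to all vertices $i''$. The resulting graph is bipartite.

A perfect matching contains the edge $i'i''$ exactly if it matches $i$ to a job. Moreover, every matching of all jobs to machines extends to a perfect matching. Give the edge $i'i''$ the deviation $d_i$ and all other edges deviation $0$. Then lists of perfect matchings and lists of bases translate into each other with the same value. □

Combining Theorems 4.1 and 4.6 gives the main result.

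**Corollary 4.7.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For matroid bases, and likewise for the assignment problem, the least $s$ for which a $(k,s)$-algorithm exists satisfies*

$$(k/C)^{k/2}<s\le k^{(k+3)/2}$$

*for all large $k$. In particular, $s=k^{(1/2+o(1))k}$.*

## 5 Approximating the Best k Plans

One might hope that allowing a relative error $\varepsilon$ brings the length of the list down to a polynomial in $k$ and $\log(1/\varepsilon)$. The same construction rules this out.

**Theorem 5.1.** *Assume $\mathsf P\ne\mathsf{NP}$. There is a constant $\eta'>0$ such that for every sufficiently small $\varepsilon>0$ there is a $k=O(\log(1/\varepsilon))$ with the following property. No polynomial-time algorithm always returns at most $\varepsilon^{-\eta'}$ plans of value at most $(1+\varepsilon)\mathrm{OPT}_k$. This holds for bases of transversal matroids and for assignment, with $c=0$ and $\Gamma=1$.*

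*Proof.* Let $D$ be a power of two. Replace the weights of Lemma 4.3 by the $k=2\log_2D+1$ numbers $1,1,2,2,\dots,D/2,D/2,D$, suitably ordered. Each doubling takes two pairs $(P_l,Q_l)$: one trades a weight for its twin, and one trades both twins for the next weight. So (3) holds with $h=2(D-1)$, and $T<3D$.

Apply the construction to the instances of Lemma 4.4(a), with $s=\lfloor D^\kappa\rfloor$. By the proof of that lemma, $H$ has at most $MD^{O(1)}$ vertices and edges. A node with demand $\tau$ has at most $\tau+h$ jobs. Hence $u_{\rm tot}\le MD^{C'}$ for an absolute constant $C'$.

Choose $D$ as the largest power of two with $\varepsilon D^{C'}<1/2$. In the yes-case $\mathrm{OPT}_k\le1$. In the no-case Lemma 4.5(b) shows that every list of at most $s$ plans has value greater than $1+\varepsilon$. Since $s=\varepsilon^{-\Omega(1)}$, the claim follows for transversal matroids. It transfers to assignment as in Theorem 4.6. □

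## 6 Conclusions and Future Research

For fixed $k$, the value of the best $k$ plans can be reached in polynomial time on matroids and totally unimodular problems with a list whose length depends only on $k$. For matroids and assignment the necessary length is $k^{(1/2+o(1))k}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Both bounds come from the size of solutions to linear systems in $k$ variables with coefficients in $\{0,\pm1\}$.

Our exponential lower bound does not cover spanning trees or shortest paths. For spanning trees we only know that $k$ plans are not enough when $k\ge3$ and $\mathsf P\ne\mathsf{NP}$, and it would be interesting to decide whether polynomially many suffice. Further questions are the exact number of plans for $k=3$ and a deterministic reduction for Theorem 4.6(b).

## Appendix

### Proof of Lemma 4.3

The use of characters to force large ratios is due to Håstad [12] and Alon and Vũ [1]. We need positive weights and an identity over the integers, so we give a complete construction.

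A *relation* of a positive rational vector $w$ is a vector $r$ with entries in $\{0,\pm1\}$ and $r^Tw=0$. Write $v\equiv v'$ if $v-v'$ is an integer combination of relations. We say that $w$ *links* a positive integer $D$ if it has distinct coordinates $a,b$ with $w_a=1$, $w_b=D$ and $e_b\equiv De_a$.

The negative of a relation is a relation. So in this case $e_b-De_a$ is a sum of nonzero relations. Writing them as $\mathbf 1_{P_l}-\mathbf 1_{Q_l}$ gives (3) after renumbering, and the sets are nonempty because $w$ is positive. It therefore suffices to link a large number with $k$ coordinates.

**Step 1: for $q=2^m$, some vector with $q+2$ coordinates links a number $D\ge(q/16)^{q/2}$.**

For $q=1$ take $(1,1,1)$. Let $q\ge2$. Identify $0,\dots,q-1$ with $\mathbb F_2^m$ by binary expansion, and write $\oplus$ for its addition. The characters $\chi_i(x)=(-1)^{\langle i,x\rangle}$ are orthogonal vectors in $\{\pm1\}^q$, and $\chi_i\chi_j=\chi_{i\oplus j}$ pointwise. Let $|i|$ be the number of binary ones of $i$.

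For $2\le i<q$, call the ones of $i$ other than the lowest and the highest its *middle ones*. Let $V$ be the subspace spanned by $v^*=i\oplus(i-1)$ and the unit vectors of the middle ones. Its dimension is $t=\max(1,|i|-1)$.

The numbers $(i-1)\oplus v$ with $v\in V$ arise from $i-1$ or $i$ by erasing some of the middle ones of $i$. They all lie in $\{1,\dots,i\}$. Indeed, if $|i|\ge2$ they keep the highest one of $i$, and if $|i|=1$ they are just $i-1$ and $i$. The value $i$ occurs only for $v=v^*$.

For $\xi\in\mathbb F_2^m$, the function $\pi=2^{-t}\sum_{v\in V}\chi_v(\xi)\chi_v$ is the indicator of $\xi\oplus V^\perp$. Hence $r_i=\chi_{i-1}(1-\pi)$ has entries in $\{0,\pm1\}$, and

$$2^tr_i=(2^t-1)\chi_{i-1}-\chi_{v^*}(\xi)\chi_i-\sum_{v\in V\setminus\{0,v^*\}}\chi_v(\xi)\chi_{(i-1)\oplus v}.\tag{5}$$

We define integers $y_1=1,y_2,\dots,y_{q-1}$ by the corresponding recursion

$$\chi_{v^*}(\xi)\,y_i=(2^t-1)y_{i-1}-\sum_{v\in V\setminus\{0,v^*\}}\chi_v(\xi)\,y_{(i-1)\oplus v},\tag{6}$$

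choosing $\xi$ anew for each $i$ and using the same $\xi$ in $r_i$. The average of the right-hand side over all $\xi$ is $(2^t-1)y_{i-1}$. So we can choose $\xi$ such that

$$|y_i|\ge(2^t-1)|y_{i-1}|\ge2^{|i|-2}|y_{i-1}|.$$

We have $\sum_{i=0}^{q-1}(|i|-2)=mq/2-2q$, and the terms for $i=0,1$ are negative. Thus $D=|y_{q-1}|$ is at least $(q/16)^{q/2}$.

Now put

$$w=\Lambda\chi_0+\frac1q\sum_{i=1}^{q-1}y_i\chi_i,$$

with an integer $\Lambda$ large enough to make $w$ positive. Then $\chi_i^Tw=y_i$ for $i\ge1$. Since $\chi_0$ does not occur in (5), equation (6) shows that every $r_i$ is a relation of $w$. The coefficient of $\chi_i$ in (5) is $\pm1$, so induction on $i$ gives $\chi_i\equiv y_i\chi_1$.

Append coordinates $a,b$ with $w_a=1$ and $w_b=D$, and let $\zeta$ be the sign of $y_{q-1}$. Both $\chi_1-e_a$ and $e_b-\zeta\chi_{q-1}$ are relations. Hence

$$e_b\equiv\zeta\chi_{q-1}\equiv D\chi_1\equiv De_a.$$

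**Step 2: general $k$.**

Suppose $w$ links $D$ and $w'$ links $D'$. Multiply $w'$ by $D$ and identify its coordinate $a$ with the coordinate $b$ of $w$. All relations are preserved, so the combined vector links $DD'$.

Let $k'=k-\lceil\log_2k\rceil-1$ and write $k'=q_1+\dots+q_\ell$ with decreasing powers of two. Combining the corresponding vectors from Step 1 uses $k'+\ell+1\le k$ coordinates. We fill the remaining coordinates with ones. By Gibbs' inequality for the numbers $2^{-i}$, and since $q_i\le2^{1-i}k'$,

$$\sum_iq_i\log_2(k'/q_i)\le\sum_ii\,q_i\le4k'.$$

The linked number is therefore at least

$$\prod_i(q_i/16)^{q_i/2}\ge(k'/256)^{k'/2}\ge k^{k/2}2^{-O(k)}.\qquad\square$$

### Proof of Lemma 4.4

Problem $\mathrm{Gap}(D,s)$ is an edge-counting form of Label Cover, similar to the one used for fixed cost flows in [9]. Random sparsification of Label Cover appears in [8]. Here we sample the allowed pairs of labels individually instead of whole constraints.

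We use the following consequence of the PCP theorem and parallel repetition [10, 16]. There is a constant $\gamma\in(0,1)$ such that the following problem is NP-hard for every fixed $t\ge1$. We are given a bipartite graph $G=(V_1,V_2,E)$ with all degrees $3^t$ in $V_1$ and $5^t$ in $V_2$. Each vertex has at most $7^t$ possible labels, and each edge has a set of allowed pairs of labels. The task is to distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most $\gamma^t|E|$ edges.

The *label graph* of $G$ has one group for each vertex of $G$, consisting of its labels. It has one edge for each allowed pair of each edge of $G$. In the no-case,

$$\text{every set with at most $s$ vertices per group spans at most } s^2\gamma^t|E|\text{ edges.}\tag{7}$$

To see this, choose in each group a uniformly random member of the set, or any label if there is none. Each spanned edge has both ends chosen with probability at least $1/s^2$. Distinct edges with both ends chosen correspond to distinct satisfied edges of $G$.

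**(a)** Take $t=\lfloor\log_5D\rfloor$, let $H$ be the label graph, and put $M=|E|$. All degrees of $G$ are at most $D$, so $M\le\nu D$ and a satisfying labeling gives the yes-case. For $s=\lfloor D^\kappa\rfloor$ with $\kappa$ small and $D$ large we have $s^2\gamma^t\le1/2$. Then (7) gives the no-case.

**(b)** Fix $t$ such that $6D^2\gamma^{t/2}\le1$, and let $s=\lfloor\kappa D\rfloor$ with $\kappa\le1$.

We first balance the two sides. Replace each vertex of $V_1$ by $D|V_2|$ copies and each vertex of $V_2$ by $D|V_1|$ copies. Replace each edge by all edges between the corresponding copies, with the same allowed pairs. The yes-case is preserved. So is the no-case, as one sees by choosing a random copy of every vertex. The new graph has $\nu=D|V_1||V_2|$ vertices on each side and is regular of some degree $N\ge D$.

Obtain $H$ from its label graph by keeping each edge independently with probability $D/(40N)$. Put

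$$\mu=\nu D/40,\qquad M=\lceil\mu/2\rceil.$$

*Yes-case.* A satisfying labeling spans an $N$-regular subgraph with $\nu N$ edges. The number of its edges that are kept has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality it is below $3\mu/4$ with probability at most $16/\mu$.

Call a kept edge of this subgraph *bad* if it is adjacent to at least $D$ other kept edges of the subgraph. The expected number of such neighbors is at most $D/20$, so a kept edge is bad with probability at most $1/20$. By Markov's inequality, more than $\mu/4$ edges are bad with probability at most $1/5$.

For large $D$, therefore, with probability at least $2/3$ there are at least $M$ kept edges that are not bad. No vertex lies on more than $D$ of them.

*No-case.* Fix a set with at most $s$ vertices per group. By (7), the number of edges that it spans in $H$ is binomial with mean $\mu'\le s^2\gamma^t\mu$. It reaches $M$ with probability at most

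$$(3\mu'/M)^M\le(6s^2\gamma^t)^M\le\gamma^{tM/2}\le\gamma^{t\nu D/160}.$$

There are at most $(7^t+1)^{2\nu s}\le64^{t\nu s}$ such sets. The probability that one of them spans at least $M$ edges is thus at most

$$\big(64^{\kappa}\gamma^{1/160}\big)^{t\nu D}.$$

Choose $\kappa$ so small that the base is less than $1$. For large $D$ the probability is then at most $1/3$. □
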